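# A Cubic Law for Off-Policy Monotonic Improvement in Coverable MDPs With Ratio Trust Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Off-policy trust region methods reuse stale episodes and subtract a penalty to keep policy improvement monotonic. In this article, we determine how large that penalty must be. We consider finite discounted Markov decision processes with returns in $[0,1]$, effective horizon $H$, and coverability at most $C$. Action probabilities stay within a factor $1\pm\alpha$ of the behavior policy, with $\alpha\le1/2$. We do not assume mixing, state coverage by the data, or a realizable critic. We prove that the second-order Taylor surrogate predicts the gain of a step of size $\alpha_\pi$ within $O(CH\alpha_\pi\alpha^2)$, which yields a monotonic update from finite samples. We then find the minimax error of estimating the gain over the behavior policy from $N$ episodes, up to constant factors. This result holds for any fixed $\delta\in(0,1)$ when $C\ge4$, $H\alpha^2$ exceeds a constant, and $N\le\exp((H\alpha^2)^{1-\delta})$. In this range, the error reaches the floor $\min\{1,CH\alpha^3\}$ by $N=(C\alpha)^{-2}$, and no procedure goes below it. The proof shows that the first three derivatives of the return, but not the fourth, are bounded in a weighted $\ell_3$ norm.**

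***Index Terms*—Coverability, minimax rate, monotonic improvement, off-policy data, trust region.**

## I. Introduction

Trust region methods improve a policy by maximizing a surrogate of its return minus a bound on the error of that surrogate [1], [2]. Meng *et al.* [3] extended this principle to replayed data. Their penalty is the product of the size of the update and the distance to the behavior policy. Related bounds support sample reuse in proximal policy optimization [4]–[6]. These bounds are sufficient conditions, and the one in [3] presumes the exact advantage function of the current policy. They leave open the question behind the method: *how much improvement can a buffer of stale episodes certify, by any means?*

Let $H$ be the effective horizon and $\alpha$ the relative change of the action probabilities. The Taylor surrogates of Tang *et al.* [7] come with guarantees for $\alpha$ up to order $1/H$. Importance sampling [8] reaches roughly $H^{-1/2}$, after which its variance grows exponentially. Methods that go further use mixing or a class of functions that represents values or state ratios [9]–[12]. Exponential lower bounds are known even when the value function is realizable [13], [14]. However, those bounds do not describe how the attainable error depends on $\alpha$.

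We answer the question in terms of the coverability $C$ of the environment [15]. This standard parameter does not depend on the data and can be small when the state space is very large. Our contributions are as follows.

1) We bound the first three derivatives of the return in a weighted $\ell_3$ norm, with absolute constants, in every finite MDP (Theorem 1). No such bound holds for the fourth derivative.
2) For $\alpha\le1/2$, we obtain an off-policy improvement bound with penalty $O(CH\alpha_\pi\alpha^2)$ for a step of size $\alpha_\pi$ (Theorem 2). It gives a monotonic update over any finite policy class in the trust region, with no critic. The resulting evaluation error is small for $\alpha$ up to order $(CH)^{-1/3}$.
3) We determine the minimax rate jointly in $H$, $C$, $\alpha$, and $N$, for $C\ge4$, large $H\alpha^2$, and $N\le\exp((H\alpha^2)^{1-\delta})$ (Theorem 3). In this range, a surrogate of order at most two is always optimal. When also $CH\alpha^3\le1$, the penalty above cannot be improved by more than a constant factor.

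The surrogates are those of [7]. To our knowledge, their error bounds under coverability and their optimality are new. The exponent $1/3$ appeared earlier in the coin problem for branching programs of small width [16]. Our Lemma 1 is related to the weight lemma for regular branching programs [17] and to a recent horizon-free estimate for layered Markov chains [18]. Its proof combines the splitting of a randomized policy [19] with the median rule of feedback coding [20]. The moment argument in Lemma 3 is classical in martingale theory [21]. Hiding latent states by random relabeling is a standard device [13], [14].

## II. Notation and Background

A Markov decision process (MDP) has finite state and action sets, a transition kernel $P$, an initial distribution $\rho_0$, a reward $r$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and scale rewards to $[0,1-\gamma]$. Policies are stationary and may be randomized. The letter $c$ denotes positive absolute constants, and a subscript shows what else a constant depends on.

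### A. Policy Performance and Staleness

The performance and the visitation frequency of a policy $\pi$ are

$$\eta(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t r(s_t,a_t)\in[0,1],\qquad \rho_\pi(s)=\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s).$$

With $Q_\nu$ the action value function of a policy $\nu$, the performance difference identity [1] states that

$$\eta(\pi)-\eta(\nu)=\sum_s\rho_\pi(s)\sum_a\big(\pi(a|s)-\nu(a|s)\big)Q_\nu(s,a).\tag{1}$$

It holds for every reward function.

The data are $N$ independent episodes, i.e., infinite trajectories, of a known behavior policy $\mu$. Distances are measured by probability ratios, as in the clipping rule of [4]:

$$D_\mu(\pi,\tilde\pi)=\max_{s,a}\frac{|\tilde\pi(a|s)-\pi(a|s)|}{\mu(a|s)},$$

with $0/0=0$. We call $D_\mu(\mu,\pi)$ the *staleness* of the data for $\pi$.

### B. Coverability

Let $\bar\rho(s)=\max_\pi\rho_\pi(s)$, and delete the states with $\bar\rho(s)=0$. The state coverability of the MDP is

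$$C_{\rm cov}=\frac1H\sum_s\bar\rho(s).\tag{2}$$

This is the discounted, state-based form of the coefficient in [15]. It is at most the number of latent states in a block MDP.

It is also at most $d+1$ when $P$ has rank $d$. Indeed, the vectors $\rho_\pi$ then span at most $d+1$ dimensions. A basis of maximal volume among them represents each of them with coefficients in $[-1,1]$, so $\bar\rho$ is at most the sum of the basis vectors.

Small coverability does not imply that $\mu$ covers the states well. The ratios $\bar\rho(s)/\rho_\mu(s)$ may be arbitrarily large.

## III. Surrogate Objective Function

We first bound the derivatives of $\eta$ and then derive the surrogate and its penalty.

### A. Derivatives of Policy Performance

A *direction* at a policy $\nu$ is a function $v(s,a)$ that satisfies $\sum_av(s,a)=0$ and vanishes wherever $\nu$ does. Define

$$\|v\|_\nu=\Big(\sum_s\bar\rho(s)\,\alpha_v(s)^3\Big)^{1/3},\qquad \alpha_v(s)=\max_a\frac{|v(s,a)|}{\nu(a|s)}.\tag{3}$$

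*Theorem 1:* In every finite MDP, for every policy $\nu$, every $k\in\{1,2,3\}$, and all directions $v_1,\dots,v_k$ at $\nu$,

$$|\partial_{v_1}\cdots\partial_{v_k}\eta(\nu)|\le k!\,18^k\prod_{i=1}^k\|v_i\|_\nu.\tag{4}$$

The proof is given in Appendix A. Appendix B shows that no constant makes (4) true for $k=4$.

### B. Off-Policy Improvement Bound

Let $L_k$ be the Taylor polynomial of $\eta$ of degree $k$ at $\mu$. Then $L_1$ is the surrogate of [2] built from the behavior policy. The polynomial $L_2$ adds the linear responses of the visitation frequency and of the advantage function to the change of policy.

*Theorem 2:* Suppose that $C_{\rm cov}\le C$ and that $\pi$ and $\tilde\pi$ have staleness at most $\alpha\le1/2$. Put $\alpha_\pi=D_\mu(\pi,\tilde\pi)$. For $k\in\{0,1,2\}$,

$$\big|\eta(\tilde\pi)-\eta(\pi)-L_k(\tilde\pi)+L_k(\pi)\big|\le (k+1)36^{k+1}(CH)^{(k+1)/3}\alpha_\pi\alpha^k.\tag{5}$$

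In particular,

$$\eta(\tilde\pi)-\eta(\pi)\ge L_2(\tilde\pi)-L_2(\pi)-c\,CH\,\alpha_\pi\alpha^2.\tag{6}$$

*Proof:* Let $v=\tilde\pi-\pi$. By the mean value theorem, the expression inside the absolute value equals $\partial_v(\eta-L_k)(\nu)$ for some $\nu$ between $\pi$ and $\tilde\pi$. Let $u=\nu-\mu$. By Taylor's theorem, it equals $\partial_u^k\partial_v\eta(\nu')/k!$ for some $\nu'$ between $\mu$ and $\nu$. Since $\nu'\ge\mu/2$, we have $\|v\|_{\nu'}\le2(CH)^{1/3}\alpha_\pi$ and $\|u\|_{\nu'}\le2(CH)^{1/3}\alpha$. Theorem 1 gives (5). ∎

The right side of (6) vanishes at $\tilde\pi=\pi$, so maximizing it cannot lower the performance. This is the mechanism of [3]. There, the penalty is $4\gamma H^2\max|A_\pi|$ times two total variation distances, where $A_\pi$ is the advantage function. Bound (6) uses a stronger distance. In exchange, its penalty is quadratic in the staleness, and its surrogate does not require $A_\pi$.

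## IV. Second-Order Off-Policy Update

### A. Estimation Under Finite Samples

Along an episode of $\mu$, put $u_t=\pi(a_t|s_t)/\mu(a_t|s_t)-1$ and $r_t=r(s_t,a_t)$. Define

$$X_1(\pi)=\sum_t\gamma^tr_t\sum_{i\le t}u_i,\qquad X_2(\pi)=\sum_t\gamma^tr_t\sum_{i<l\le t}u_iu_l.$$

Both can be computed in one pass. For small $|\theta|$, the series

$$\eta(\mu+\theta(\pi-\mu))=\mathbb E_\mu\sum_t\gamma^tr_t\prod_{i\le t}(1+\theta u_i)$$

converges absolutely. Comparing coefficients gives $L_k(\pi)=\eta(\mu)+\sum_{j=1}^k\mathbb E_\mu X_j(\pi)$ for $k\le2$.

Under the conditions of Theorem 2,

$$\big(\mathbb E_\mu|X_j(\tilde\pi)-X_j(\pi)|^2\big)^{1/2}\le jH^{j/2}\alpha_\pi\alpha^{j-1},\qquad j=1,2.\tag{7}$$

To see this, note that $u_t$, $\tilde u_t$, and $d_t=\tilde u_t-u_t$ are martingale differences. Hence $\sum_{i\le t}d_i$ has second moment at most $(t+1)\alpha_\pi^2$. Next, $\tilde u_i\tilde u_l-u_iu_l=d_i\tilde u_l+u_id_l$, and each of the two resulting double sums has second moment at most $\binom{t+1}2\alpha_\pi^2\alpha^2$. Jensen's inequality with weights $(1-\gamma)\gamma^t$ now gives (7), because $\sum_t(1-\gamma)\gamma^t\binom{t+1}j=\gamma^{j-1}H^j$.

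### B. Algorithm and Monotonic Improvement Guarantee

Let $\Pi$ be a finite class of policies of staleness at most $\alpha\le1/2$, fixed before the data are drawn. For a failure probability $\zeta\in(0,1)$, set $\Lambda=\ln(2|\Pi|^2/\zeta)$ and

$$\kappa=c\Big(CH\alpha^2+(\sqrt H+H\alpha)\sqrt{\Lambda/N}\Big),\tag{8}$$

with $c$ sufficiently large.

**Algorithm 1** Second-Order Off-Policy Update

1. Collect $N\ge\lceil8\Lambda\rceil$ episodes of $\mu$, and form $\lceil8\Lambda\rceil$ equal groups that are as large as possible.
2. Let $\hat\Delta(\pi,\tilde\pi)$ be the median of the group means of $(X_1+X_2)(\tilde\pi)-(X_1+X_2)(\pi)$.
3. Starting from any $\pi_0\in\Pi$, repeatedly choose $\pi_{i+1}\in\Pi$ with
$$M_i(\pi_{i+1}):=\hat\Delta(\pi_i,\pi_{i+1})-\kappa D_\mu(\pi_i,\pi_{i+1})\ge0.$$

*Corollary 1:* Suppose that $C_{\rm cov}\le C$. With probability at least $1-\zeta$, the values $\eta(\pi_i)$ are nondecreasing, however often the buffer is replayed. On the same event, any $\pi_{i+1}$ that maximizes $M_i$ satisfies $\eta(\pi_{i+1})\ge\max_\Pi\eta-4\kappa\alpha$.

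*Proof:* For a variable with standard deviation $\sigma$, this median of means has error at most $c\sigma\sqrt{\Lambda/N}$ with probability at least $1-e^{-\Lambda}$ [22]. By (5), (7), and a union bound, every $\hat\Delta(\pi,\tilde\pi)$ is within $\kappa D_\mu(\pi,\tilde\pi)$ of the true gain. Thus $\eta(\pi_{i+1})-\eta(\pi_i)\ge M_i(\pi_{i+1})\ge0$. The second claim follows because $M_i(\pi)\ge\eta(\pi)-\eta(\pi_i)-4\kappa\alpha$ for every $\pi\in\Pi$. ∎

## V. Optimality

The first term of (8) does not decrease with $N$. We now show that, in the worst case, no method removes it until $N$ is nearly exponential in $H\alpha^2$.

### A. Setup

An instance consists of a finite MDP with horizon $H$ and $C_{\rm cov}\le C$, together with policies $\mu$ and $\pi$ such that $D_\mu(\mu,\pi)\le\alpha$. The number of states is unrestricted. A procedure knows both policies and all parameters, and it observes $N$ episodes of $\mu$. Its computation is unrestricted.

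Let $\Delta=\eta(\pi)-\eta(\mu)$. We consider two minimax risks.

- $\mathcal R_{\rm est}$ is the minimax expected absolute error in estimating $\Delta$.
- $\mathcal R_{\rm dec}$ is the minimax expected loss in choosing between $\mu$ and $\pi$, measured against the better of the two.

Write

$$B=H\alpha^2,\qquad x=\min\{1,(CH)^{1/3}\alpha\}.$$

### B. Minimax Rate

*Theorem 3:* For each $\delta\in(0,1)$, there are constants $B_\delta,c_\delta>0$ with the following property. If $C\ge4$, $\alpha\le1/2$, $B\ge B_\delta$, and $1\le N\le\exp(B^{1-\delta})$, then

$$c_\delta\,\mathcal E\le\mathcal R_{\rm dec}\le\mathcal R_{\rm est}\le c\,\mathcal E,$$

where

$$\mathcal E=\min\Big\{x,\sqrt{\tfrac BN}\Big\}+\min\Big\{x^2,\tfrac B{\sqrt N}\Big\}+x^3.\tag{9}$$

*Proof:* Choosing by the sign of an estimate loses at most the estimation error, so $\mathcal R_{\rm dec}\le\mathcal R_{\rm est}$. If $x=1$, the estimate zero has error at most $1\le\mathcal E$.

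Otherwise, use the sample mean of $\sum_{j=1}^kX_j(\pi)$. By (5), (7), and $B\ge1$, its errors for $k=0,1,2$ are at most constant multiples of

$$x,\qquad x^2+\sqrt{B/N},\qquad x^3+B/\sqrt N,$$

respectively. Take $k=2$ if $B/\sqrt N\le x^2$. If not, take $k=1$ when $\sqrt{B/N}\le x$ and $k=0$ otherwise. In each case the error is at most $c\,\mathcal E$. The lower bound is proved in Appendix B. ∎

Table I lists the resulting regimes. The last one begins at $B^2/x^6=(C\alpha)^{-2}$, which is fewer than $H$ episodes.

**TABLE I.** Minimax rate for $x<1$, within the range of Theorem 3

| Number of episodes $N$ | Rate | An optimal order |
|---|---|---|
| up to $B/x^2$ | $x$ | 0 |
| $B/x^2$ to $B/x^4$ | $\sqrt{B/N}$ | 1 |
| $B/x^4$ to $B^2/x^4$ | $x^2$ | 1 |
| $B^2/x^4$ to $B^2/x^6$ | $B/\sqrt N$ | 2 |
| from $B^2/x^6$ on | $CH\alpha^3$ | 2 |

For example, take $C=4$ and $\alpha=H^{-2/5}$ with $H$ large. The second-order surrogate reaches error $O(H^{-1/5})$ with $H^{4/5}$ episodes. No procedure improves on this order with $\exp(H^{(1-\delta)/5})$ episodes.

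### C. Optimality of the Penalty and of the Order

*Corollary 2:* Assume the conditions of Theorem 3 and $CH\alpha^3\le1$. For every $\alpha_\pi\in(0,\alpha]$, there are policies $\pi,\tilde\pi$ of staleness at most $\alpha$ with $D_\mu(\pi,\tilde\pi)\le\alpha_\pi$, and two distributions over MDPs with $C_{\rm cov}\le C$, such that:

- the two laws of the data are within $1/3$ in total variation;
- the update $\pi\to\tilde\pi$ gains at least $c_\delta CH\alpha_\pi\alpha^2$ in every MDP of the first distribution and loses at least that much in every MDP of the second.

Suppose that a rule accepts harmful updates with probability at most $1/10$. In some MDP, it then accepts this beneficial update with probability less than $1/2$. The penalty in (6) is therefore necessary up to a constant factor.

*Corollary 3:* Let $C\ge4$, $\alpha\le1/2$, $CH\alpha^3\le1$, and $B\ge128\max\{k,1\}$. The supremum of $|\eta(\pi)-L_k(\pi)|$ over instances is $\Theta(x^{k+1})$ for $k\le2$ and $\Theta(x^3)$ for $k=3$. For $k\ge4$, it is at least $c_kx^3B^{(k-3)/2}$.

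Thus, as $B$ grows, surrogates of order four and higher become worse than the second-order one. Both corollaries are proved in Appendix B.

### D. Scope of the Results

Some upper limit on $N$ is needed in Theorem 3. Importance sampling truncated after $T$ steps has bias at most $\gamma^T$ and second moment at most $(1+\alpha^2)^T$. With $T=\lceil H\ln N/(B+2)\rceil$, its error is $O(N^{-1/(B+2)})$, which vanishes as $(\ln N)/B\to\infty$.

The ratio distance cannot be replaced by total variation or by $\sqrt{D_{\rm KL}(\mu\|\pi)}$. Let $\pi$ play, with probability $1/H$, an action that $\mu$ never plays, and let that action lead to an absorbing state of unknown reward. This two-state MDP forces constant error, although total variation and $D_{\rm KL}(\mu\|\pi)$ are both $O(1/H)$.

The upper bounds reach beyond the radius $H^{-1/2}$ of importance sampling only when $C\ll\sqrt H$, and their constants are large. The lower bounds use state spaces that grow with $N$. They do not apply to a learner that is given a suitable state representation.

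## VI. Conclusion

In this article, we determined how much stale episodes can certify in coverable MDPs under a ratio trust region. For the sample sizes in Theorem 3, the first-order surrogate is optimal for small buffers and the second-order surrogate is optimal for large ones. The remaining error, of order $\min\{1,CH\alpha^3\}$, cannot be removed by any procedure. The exact rate when $\ln N$ is comparable with $H\alpha^2$ remains open.

## Appendix A: Proof of Theorem 1

Fix $\nu$ and write $\rho=\rho_\nu$. Run $\nu$ from $\rho_0$, and stop after each step with probability $1-\gamma$. Then $\rho(s)$ is the expected number of visits to $s$. Expectations and the norms $\|\cdot\|_p$ refer to this stopped chain, and $\mathbb E_s$ indicates a start at $s$.

For a function $f\ge0$ of the state, let

$$f^*=\max_tf(s_t),\qquad Z_f=\sum_tf(s_t),$$

both taken over the lifetime of the chain. All their moments are finite. Write $(vQ)(s)=\sum_av(s,a)Q(s,a)$.

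In Lemmas 1–3, $Q$ and $V$ are the value functions of $\nu$ for an *arbitrary nonnegative* reward $h$, and $\eta_h$ is the corresponding performance.

*Lemma 1:* If the direction $v$ satisfies $|v|\le\nu$, then

$$\sum_s\frac{\rho(s)^2}{\bar\rho(s)}\,|vQ|(s)\le2\eta_h(\nu).$$

*Proof:* Change the sign of $v(s,\cdot)$ where needed, so that $b=vQ\ge0$. Regard the distributions $\nu\pm v$ as two actions $e=\pm1$, with kernels $P^e$. The policy $\nu$ is their uniform mixture.

We first split $\nu$ into a monotone family of policies. Start with $y(s,\pm1)=\rho(s)/2$ and $\lambda=1$. These satisfy

$$\sum_ey(s',e)=\lambda\rho_0(s')+\gamma\sum_{s,e}y(s,e)P^e(s'|s).\tag{10}$$

While $\lambda>0$, take the policy that chooses $e(s)=-1$ if $y(s,-1)>0$ and $e(s)=+1$ otherwise. By (10) and induction along paths, $y(s,e(s))>0$ at every state that this policy reaches. Subtract from $y$ the largest multiple of its state-action visitation frequency that keeps $y\ge0$. Lower $\lambda$ by the same multiple.

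This step preserves (10). Summing (10) gives $\sum y=\lambda H$, so $\lambda$ stays nonnegative. Each step sets a new coordinate of $y$ to zero, so the process ends with $\lambda=0$ and $y=0$.

Assign the successive policies to consecutive subintervals of $[0,1]$ whose lengths are the multiples used. We obtain policies $\pi_\sigma$, $\sigma\in[0,1]$, with choices $e_\sigma(s)$. Since $y(s,-1)$ only decreases, there is a point $\sigma_s$ such that $e_\sigma(s)=-1$ before it and $e_\sigma(s)=+1$ after it. The measure $\rho_{\pi_\sigma}(s)\,d\sigma$ has mass $\rho(s)/2$ on each side of $\sigma_s$, and its density is at most $\bar\rho(s)$. Therefore,

$$\int_0^1\sigma e_\sigma(s)\rho_{\pi_\sigma}(s)\,d\sigma=\int_0^1|\sigma-\sigma_s|\rho_{\pi_\sigma}(s)\,d\sigma\ge\frac{\rho(s)^2}{4\bar\rho(s)}.\tag{11}$$

By (1),

$$\eta_h(\pi_\sigma)-\eta_h(\nu)=\sum_s\rho_{\pi_\sigma}(s)e_\sigma(s)b(s).$$

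Integrating gives $\int_0^1\eta_h(\pi_\sigma)\,d\sigma=\eta_h(\nu)$. Now multiply the identity by $\sigma$ and integrate. Since $\eta_h\ge0$, the left side is at most $\eta_h(\nu)-\eta_h(\nu)/2$. By (11), the right side is at least $\sum_s\rho^2b/(4\bar\rho)$. ∎

*Lemma 2:* Let $c_0=16^{1/3}$. For every direction $v$ and every function $\omega\ge0$ of the state,

$$\sum_s\rho\,\omega\,|vQ|\le c_0\|v\|_\nu\,\|\omega^*V^*\|_{3/2}.$$

*Proof:* Write $v=\alpha_vv_0$ with $|v_0|\le\nu$, and put $b=|v_0Q|\le V$. States with $V=0$ have $b=0$ and are omitted from the sums. For a set $W$ of states, let $T$ be its first hitting time, with $T=\infty$ if the chain stops first.

*Step 1: localizing Lemma 1.* Let $\tilde V(s)=\mathbb E_s[V(s_T);T<\infty]$. Then $\tilde V\le V$, with equality on $W$. Define the reward

$$\tilde h(s,a)=\mathbf 1_W(s)\big(Q(s,a)-\gamma(P\tilde V)(s,a)\big).$$

It is nonnegative because $Q\ge\gamma PV\ge\gamma P\tilde V$. The function $\tilde V$ solves the Bellman equation of $\nu$ for $\tilde h$, and the associated action value function equals $Q$ on $W$. Lemma 1 gives

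$$\sum_{s\in W}\rho^2b/\bar\rho\le2\,\mathbb E[V^*;T<\infty].$$

For any $\phi\ge0$, take $W=\{\phi>\lambda\}$, so that $\{T<\infty\}=\{\phi^*>\lambda\}$. Integrating over $\lambda>0$ yields

$$\sum_s\phi\,\rho^2b/\bar\rho\le2\,\mathbb E[\phi^*V^*].\tag{12}$$

*Step 2: a quadratic estimate.* Let $P_\nu$ be the state kernel of $\nu$. Apply Jensen's inequality under each of $\nu\pm v_0$, and use $Q\ge\gamma PV$. This gives

$$\gamma P_\nu\sqrt V\le\tfrac12\big(\sqrt{V+b}+\sqrt{V-b}\big)\le\sqrt V-\frac{b^2}{8V^{3/2}}.$$

By telescoping, the expected total of $b^2V^{-3/2}$ from a start at $s$ is at most $8\sqrt{V(s)}$. The strong Markov property at $T$ gives

$$\sum_{s\in W}\rho\,b^2V^{-3/2}\le8\,\mathbb E[\sqrt{V^*};T<\infty].$$

Integrating over level sets again, we obtain, for every $\psi\ge0$,

$$\sum_s\psi\,\rho\,b^2V^{-3/2}\le8\,\mathbb E[\psi^*\sqrt{V^*}].\tag{13}$$

*Step 3: combining the estimates.* Choose $\phi=\omega^{3/2}V^{1/2}$ and $\psi=\omega^{3/2}V$. The expectations in (12) and (13) are then both at most $\mathbb E(\omega^*V^*)^{3/2}$. Moreover,

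$$\rho\,\omega\,\alpha_vb=\big(\phi\rho^2b/\bar\rho\big)^{1/3}\big(\psi\rho b^2V^{-3/2}\big)^{1/3}\big(\bar\rho\alpha_v^3\big)^{1/3}.$$

Hölder's inequality with three equal exponents finishes the proof. ∎

*Lemma 3:* Let $(p,q)$ be $(\infty,3)$, $(3,3/2)$, or $(3/2,1)$. Then

$$\|Z_{|vQ|}\|_q\le q^2c_0\|v\|_\nu\|V^*\|_p.$$

*Proof:* For $q=1$, take $\omega=1$ in Lemma 2. Otherwise, put $f=|vQ|$ and $Z=Z_f$, and let $Z_t=\sum_{i\ge t}f(s_i)$. Convexity gives

$$Z^q=\sum_t(Z_t^q-Z_{t+1}^q)\le q\sum_tf(s_t)Z_t^{q-1}.$$

With $\omega(s)=\mathbb E_sZ^{q-1}$, the Markov property gives $\mathbb EZ^q\le q\sum_s\rho\,\omega f$.

Let $\mathcal F_t$ be the history through $s_t$. Then $\omega(s_t)\le\mathbb E[Z^{q-1}|\mathcal F_t]$. Doob's maximal inequality with exponent $q'=q/(q-1)$ therefore gives $\|\omega^*\|_{q'}\le q\|Z\|_q^{q-1}$. Since $1/q'+1/p=2/3$, Lemma 2 and Hölder's inequality give

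$$\|Z\|_q^q\le q^2c_0\|v\|_\nu\|V^*\|_p\|Z\|_q^{q-1}.$$

The claim follows. ∎

*Proof of Theorem 1:* Let $G=(I-\gamma P_\nu)^{-1}$ and $(\mathsf D_vf)(s)=\gamma\sum_av(s,a)(Pf)(s,a)$. Differentiating the Bellman equations gives

$$\partial_v\eta=\rho_0G(vQ_\nu),\qquad \partial_vG=G\mathsf D_vG,\qquad \partial_vQ_\nu=\gamma PG(vQ_\nu).$$

Hence the derivative in (4) is the sum, over the $k!$ orderings of the directions, of terms $\sum_s\rho(s)f_k(s)$, where

$$f_1=v_1Q_\nu,\qquad f_{j+1}=\mathsf D_{v_{j+1}}Gf_j.$$

Each term is at most $\|Z_{|f_k|}\|_1$ in absolute value.

Split $f_j=f_j^+-f_j^-$ into its positive and negative parts, and treat each part as a reward. Its value function $U=Gf_j^\pm$ satisfies $U(s_t)\le\mathbb E[Z_{|f_j|}|\mathcal F_t]$. By Doob's inequality, $\|U^*\|_p\le\frac p{p-1}\|Z_{|f_j|}\|_p$. Its action value function $Q$ satisfies $vQ=\mathsf D_vU$, because the reward does not depend on the action. Applying Lemma 3 to both parts gives

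$$\|Z_{|f_{j+1}|}\|_{3/2}\le\tfrac{27}4c_0\|v_{j+1}\|_\nu\|Z_{|f_j|}\|_3,\qquad \|Z_{|f_{j+1}|}\|_1\le6c_0\|v_{j+1}\|_\nu\|Z_{|f_j|}\|_{3/2}.$$

The original value function is at most 1. Thus Lemma 3 also gives $\|Z_{|f_1|}\|_q\le q^2c_0\|v_1\|_\nu$ for $q=1,3/2,3$. Chaining these estimates bounds $\|Z_{|f_k|}\|_1$ by $\prod_i\|v_i\|_\nu$ times

$$c_0\ \ (k=1),\qquad 6\cdot\tfrac94c_0^2\ \ (k=2),\qquad 6\cdot\tfrac{27}4\cdot9c_0^3=18^3\ \ (k=3).$$

Each constant is at most $18^k$. ∎

## Appendix B: Proofs of the Lower Bounds

The hard MDP has a *probe* branch, which reacts to the policy. It also has a much rarer *mask* branch, which cancels the probe on typical data from $\mu$. The mask needs many states, but its small probability keeps the coverability low.

*Policies.* The actions are $\pm1$. The policy $\pi_\theta$ plays $+1$ with probability $(1+\theta)/2$ in every state. We take $\mu=\pi_0$ and $\pi=\pi_\alpha$.

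*Coins.* Fix $\beta\in(0,1/2]$ and let $\ell=\lfloor\beta^{-2}\rfloor\ge0.8\beta^{-2}$. Let $R$ be the least positive integer for which the angle $\vartheta$, equal to one $R$th of a full turn in radians, is at most $\beta$. Then $R\le7/\beta$ and $\vartheta\ge0.9\beta$.

A *window* consists of $\ell$ consecutive steps. To produce its *coin*, the MDP keeps the sum $y$ of the window's actions modulo $R$. At the end of the window, it draws a sign with mean $\sin(\vartheta y)$. Under $\pi_\theta$, coins of different windows are independent with mean

$$g(\theta)=\operatorname{Im}(\cos\vartheta+i\theta\sin\vartheta)^\ell.$$

This power has modulus at least $1-\ell\vartheta^2/2\ge1/2$. For $0\le\theta\le\beta$, its argument $\ell\arctan(\theta\tan\vartheta)$ lies between $\ell\theta\vartheta$ and $1.1$. Since $\sin t\ge0.8t$ on $[0,1.1]$,

$$g(0)=0,\qquad g(\theta)\ge\frac\theta{4\beta}\quad(0\le\theta\le\beta).\tag{14}$$

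*Latent MDP.* Fix an integer $m\ge1$ with $H\beta^2\ge2m$. Let

$$K=\Big\lfloor\frac H{2m\ell}\Big\rfloor\ge\frac{H\beta^2}{4m},\qquad n=mK\ell\le H/2.$$

Then $\gamma^n\ge1/2$. Divide the first $n$ steps into $m$ blocks of $K$ windows. Fix weights $w,w'\ge0$ and a threshold $\tau>0$. The initial state selects one of three branches, each of which produces a sign $z$.

- *Probe*, with probability $w$. At the start, select one window in each block, uniformly and independently. Let $z$ be the product of the $m$ selected coins.
- *Mask*, with probability $w'$. Produce every coin, and let $\bar\xi_j$ be the average of the coins in block $j$. After that block, draw a sign with mean $\operatorname{clip}(\bar\xi_j/\tau)$, where clipping is to $[-1,1]$. Let $z$ be the negative of the product of these $m$ signs.
- *Idle*, otherwise. Let $z$ be a fair sign.

Rewards are zero before time $n$. There is an unknown parameter $\chi\in\{\pm1\}$. At time $n$, the MDP enters an absorbing state with reward $1-\gamma$ if $\chi z=1$, and one with reward zero otherwise. Therefore,

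$$\eta(\pi_\theta)-\eta(\mu)=\frac{\chi\gamma^n}2\big(w\,g(\theta)^m-w'g_1(\theta)^m\big),\tag{15}$$

where $g_1(\theta)\in[-1,1]$ is the mean of a block sign in the mask. We used $g_1(0)=0$, which holds by symmetry.

*Observed MDP.* A latent state before time $n$ consists of the time, the initial selections, and the current registers. At each such time, replace every latent state by $M$ copies. Name all copies by a uniformly random bijection, chosen independently for each time. On entering a latent state, the MDP moves to a uniformly random copy of it. Each choice of bijections defines a finite MDP, and (15) holds in all of them.

*Coverability.* No policy affects the initial selections. Thus $\sum_s\max_\pi\Pr_\pi(s_t=s)$ is at most the number of possible register values at time $t$, averaged over those selections. Copying states does not change this bound.

The probe stores a running sign. It also stores $y$ when the current window is selected, which has probability $1/K$. The mask stores a running sign, $y$, and a count with at most $K$ values. If $w'\le w/K^2$, then at every time

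$$\sum_s\max_\pi\Pr\nolimits_\pi(s_t=s)\le2+2R\Big(\frac wK+Kw'\Big)\le2+\frac{112\,mw}{H\beta^3}.$$

For $C\ge4$, it follows that $C_{\rm cov}\le C$ whenever

$$w\le w_\beta:=\frac{\min\{1,CH\beta^3\}}{224\,m},\qquad w'\le w/K^2.\tag{16}$$

*Information in the data.* Except with probability at most $nN^2/M$, the $N$ copy indices drawn at each time are distinct. This event is independent of the latent paths and the actions. On this event, after averaging over the bijections, the observed names form uniform tuples of distinct names. These tuples are independent of the actions and rewards. Take $M\ge12nN^2$. Up to total variation $1/12$, each episode then reveals only its first $n$ actions $\mathbf a$ and the sign $\chi z$.

Imagine that all coins are drawn in every branch. Then

$$F(\mathbf a):=\mathbb E[z|\mathbf a]=\mathbb E\Big[w\prod_j\bar\xi_j-w'\prod_j\operatorname{clip}(\bar\xi_j/\tau)\,\Big|\,\mathbf a\Big].\tag{17}$$

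The Hellinger affinity between the laws of $(\mathbf a,z)$ and $(\mathbf a,-z)$ is $\mathbb E_\mu\sqrt{1-F^2}\ge1-\mathbb E_\mu F^2$. Their $N$-fold products are therefore within $(2N\mathbb E_\mu F^2)^{1/2}$ in total variation. Consequently, if

$$N\,\mathbb E_\mu F^2\le1/32,\tag{18}$$

the laws of the full data for $\chi=\pm1$ are within $1/3$. The better policy changes with $\chi$, and the two error probabilities of any decision rule sum to at least $2/3$. Under (16) and (18), we conclude that $\mathcal R_{\rm dec}\ge|\Delta|/3$.

*The third term of (9).* Take

$$\beta=\alpha,\quad m=\lceil8/\delta\rceil,\quad \tau=K^{-\delta/4},\quad w=w_\beta=\frac{x^3}{224m},\quad w'=w\tau^m.$$

Then (16) holds. The integrand in (17) is bounded by 1, and it vanishes when every $|\bar\xi_j|\le\tau$. The coins are independent and fair under $\mu$. Jensen's and Hoeffding's inequalities give

$$\mathbb E_\mu F^2\le2m\exp(-K^{1-\delta/2}/2).$$

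We have $K\ge B/(4m)$ and $N\le\exp(B^{1-\delta})$. Hence (18) and $\tau\le1/8$ both hold once $B\ge B_\delta$. By (14) and (15),

$$|\Delta|\ge\frac w4\big(4^{-m}-8^{-m}\big)\ge c_\delta x^3.\tag{19}$$

*The first two terms of (9).* If $x=1$, then (19) already suffices. Otherwise, take $\beta=\alpha/x=(CH)^{-1/3}$, which lies in $[\alpha,1/2]$ for large $B_\delta$. For $m\in\{1,2\}$, take

$$w'=0,\qquad w=\min\Big\{\frac1{448},\frac{K^{m/2}}{6\sqrt N}\Big\}.$$

Then (16) holds. Also $\mathbb E_\mu F^2\le w^2K^{-m}$, so (18) holds. Since $K\ge B/(8x^2)$,

$$|\Delta|\ge\frac w4\Big(\frac x4\Big)^m\ge c\min\Big\{x^m,\frac{B^{m/2}}{\sqrt N}\Big\}.$$

The largest of the three terms is at least $\mathcal E/3$. This completes the proof of Theorem 3. ∎

*Proof of Corollary 2:* Use the instances that give (19). Divide $[0,\alpha]$ into $\lceil\alpha/\alpha_\pi\rceil\le2\alpha/\alpha_\pi$ equal intervals. Across one of them, $\eta(\pi_\theta)$ changes by at least $c_\delta x^3\alpha_\pi/(2\alpha)$ in absolute value. Let $\pi$ and $\tilde\pi$ be the policies at its endpoints. By (15), this change does not depend on the bijections, and its sign reverses with $\chi$. The laws of the data are unchanged. ∎

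*Proof of Corollary 3:* The upper bounds for $k\le2$ follow from (5). For $k=3$, add the cubic Taylor term, which is $O(x^3)$ by Theorem 1.

For the lower bounds, take $\chi=1$, $w'=0$, and $w=w_\beta$. The gain (15) vanishes to order $m$ at $\theta=0$, so $L_k(\pi_\theta)=\eta(\mu)$ when $k<m$.

- For $k\le2$, take $m=k+1$ and $\beta=\alpha/x$. By (14), the error is at least $cx^{k+1}$.
- For $k=3$, take $m=4$ and $\beta=\alpha$. The error is at least $cx^3$.

For $k\ge4$, take $m=k$ and $\beta=\sqrt{2k/H}\le\alpha/8$. By (14), $g'(0)\ge1/(4\beta)$. Hence

$$L_k(\pi)-\eta(\mu)=\tfrac12\gamma^nw\,(g'(0)\alpha)^k\ge\tfrac12\gamma^nw\Big(\frac\alpha{4\beta}\Big)^k,$$

whereas the true gain is at most $\gamma^nw/2$. Since $\alpha/(4\beta)\ge2$ and $w=x^3(\beta/\alpha)^3/(224k)$, the error is at least $c_kx^3B^{(k-3)/2}$. ∎

Finally, take $k=4$, $C=4$, and $\alpha=(4H)^{-1/3}$ in this last example. The direction $v=\pi-\mu$ has $\|v\|_\mu\le1$, while $\partial_v^4\eta(\mu)\ge c\sqrt B\to\infty$ as $H\to\infty$. Thus Theorem 1 does not extend to the fourth derivative.

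## References

[1] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[2] J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz, "Trust region policy optimization," in *Proc. ICML*, 2015.

[3] W. Meng, Q. Zheng, Y. Shi, and G. Pan, "An off-policy trust region policy optimization method with monotonic improvement guarantee for deep reinforcement learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2021, doi: 10.1109/TNNLS.2020.3044196.

[4] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov, "Proximal policy optimization algorithms," 2017, *arXiv:1707.06347*.

[5] J. Queeney, I. C. Paschalidis, and C. G. Cassandras, "Generalized proximal policy optimization with sample reuse," in *Proc. NeurIPS*, 2021.

[6] A. Montenegro, R. Venturelli, M. Mussi, M. Papini, and A. M. Metelli, "Reusing past samples in proximal policy optimization: When and how does it help?" 2026, *arXiv:2610.01399*.

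[7] Y. Tang, M. Valko, and R. Munos, "Taylor expansion policy optimization," in *Proc. ICML*, 2020.

[8] D. Precup, R. S. Sutton, and S. Singh, "Eligibility traces for off-policy policy evaluation," in *Proc. ICML*, 2000.

[9] V. Farias, A. Li, T. Peng, and A. Zheng, "Markovian interference in experiments," in *Proc. NeurIPS*, 2022.

[10] M. Mehrabi and S. Wager, "Off-policy evaluation in Markov decision processes under weak distributional overlap," 2024, *arXiv:2402.08201*.

[11] Q. Liu, L. Li, Z. Tang, and D. Zhou, "Breaking the curse of horizon: Infinite-horizon off-policy estimation," in *Proc. NeurIPS*, 2018.

[12] L. van der Laan and N. Kallus, "Fitted occupancy-ratio evaluation without Bellman completeness," 2026, *arXiv:2607.05375*.

[13] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," in *Proc. COLT*, 2022.

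[14] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei, "Offline reinforcement learning: Role of state aggregation and trajectory data," 2024, *arXiv:2403.17091*.

[15] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade, "The role of coverage in online reinforcement learning," in *Proc. ICLR*, 2023.

[16] M. Braverman, S. Garg, and O. Zamir, "Tight space complexity of the coin problem," in *Proc. FOCS*, 2021.

[17] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff, "Pseudorandom generators for regular branching programs," *SIAM J. Comput.*, vol. 43, no. 3, 2014.

[18] O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour, "Improved regret in adversarial MDPs via model-free self-normalized policy optimization," 2026, *arXiv:2611.36067*.

[19] E. A. Feinberg and U. G. Rothblum, "Splitting randomized stationary policies in total-reward Markov decision processes," *Math. Oper. Res.*, vol. 37, no. 1, 2012.

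[20] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, no. 3, 1963.

[21] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*. Reading, MA, USA: Benjamin, 1973.

[22] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: A survey," *Found. Comput. Math.*, vol. 19, 2019.
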